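# Semilocal Strong Convergence for the Two-Operator Split Common Fixed Point Problem with Curved Constraints in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Huang proved that an anchored iteration converges strongly to the nearest solution of the two-operator split common fixed point problem when both operators are firmly nonexpansive and the coupling map is linear. We extend their theorem to a class of problems with nonconvex solution sets. The operators need only satisfy a curved form of the directedness inequality, as projections onto prox-regular sets do, and the coupling map may be nonlinear with a bounded Lipschitz derivative. Under two regularity conditions involving a radius $R$, the iterates converge strongly to the solution nearest to the anchor, provided that the anchor and the starting point are at distance less than $R$ from that solution. In the setting of Hong and Huang both conditions hold for every $R$. In general they follow from a linear error bound, with an explicit $R$. The radius cannot be multiplied by any constant greater than one. Under an error bound, for small anchoring weights and a suitable nearly feasible starting point, the anchor may lie anywhere within the reach of the solution set.

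## 1. Introduction

In what follows, $\mathscr H$, $\mathscr H_1$, and $\mathscr H_2$ are real Hilbert spaces, $I$ is the identity, and $\mathrm{Fix}(S)$ is the fixed point set of a mapping $S$. We write $P_Cx$ for the point of a set $C$ nearest to $x$, when there is exactly one. The symbol $\rightharpoonup$ denotes weak convergence, and $t_+=\max\{t,0\}$.

Given closed convex sets $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$ and a bounded linear map $A:\mathscr H_1\to\mathscr H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ such that
$$x\in C,\qquad Ax\in Q. \tag{1}$$
Its standard solver is Byrne's CQ algorithm [2]. Censor and Segal [3] replaced the sets by fixed point sets of directed operators. With one operator in each space, this gives the two-operator split common fixed point problem (SCFP), whose solution set is
$$\Omega=\{x\in\mathrm{Fix}(S):Ax\in\mathrm{Fix}(T)\}. \tag{2}$$
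Moudafi [4] obtained weak convergence for this problem, and Cui et al. [5] obtained strong convergence by damping. Using the anchoring device of Halpern [6], Hong and Huang [7, Theorem 7] proved the following result.

Let $S$ and $T$ be firmly nonexpansive, let $\Omega\ne\varnothing$, and let $0<\gamma<1/\|A\|^2$. Suppose that $a_n,b_n\in(0,1]$, $a_n\to0$, $\sum a_n=\infty$, and $\liminf b_n(1-b_n)>0$. Then, for all $u,x_1\in\mathscr H_1$, the iteration
$$y_n=x_n-\gamma A^*(I-T)Ax_n,\qquad x_{n+1}=a_nu+(1-a_n)[b_nx_n+(1-b_n)Sy_n] \tag{3}$$
converges strongly to $P_\Omega u$.

Theorems of this type are known for quasi-nonexpansive and demicontractive operators under demiclosedness assumptions [8–11]. Sulaver [11] also allows vanishing step sizes, and Barros et al. [12] give rates for Halpern iterations under Hölder error bounds. All of these works concern convex solution sets; even a demicontractive operator has a convex fixed point set. They therefore exclude a normalization $\|x\|=1$, the magnitude constraints of phase retrieval, and general nonlinear measurements.

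Nonconvex feasibility has its own theory. Alternating projections and related iterations converge locally under transversality or error bound assumptions [13–16], and nonconvex or nonlinear versions of the SFP are studied in [17, 18]. These methods find a feasible or stationary point, which need not be the solution nearest to a given point. For manifolds, the limit of alternating projections is known to approximate that solution [13, 15]. The closest anchored result known to us is due to Scherzer [19], who treats a single nonlinear equation under restrictions on the nonlinearity or source conditions, with suitably chosen weights. His results apply to ill-posed equations and are not contained in ours.

We show that the iteration of Hong and Huang finds the exact nearest solution for a class of nonconvex problems. A directed operator separates a point from its fixed point set by a half-space. We only require separation by a ball, and call such operators $\alpha$-directed, where $\alpha$ is the curvature of the ball (see Section 2). For nonlinear $A$, we replace $A^*$ by the adjoint of the derivative:
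$$y_n=x_n-\gamma A'(x_n)^*(I-T)Ax_n,\qquad x_{n+1}=a_nu+(1-a_n)[b_nx_n+(1-b_n)Sy_n]. \tag{4}$$
Our main result, Theorem 7, contains the following statement.

Let $S$ be $\alpha$-directed and let $T$ be $\beta$-directed. Let $A'$ be Lipschitz and bounded by $L$, and let $0<\gamma<2/L^2$. Assume that $\operatorname{dist}(u,\Omega)<R$ for an admissible radius $R$ satisfying the regularity conditions (C1) and (C2) of Section 3. Suppose that $a_n\in(0,1]$ and $b_n\in[0,1]$ satisfy

(i) $\lim_{n\to\infty}a_n=0$ and $\sum_{n=1}^\infty a_n=\infty$;

(ii) $\limsup_{n\to\infty}b_n<1$.

Then $p=P_\Omega u$ exists, and (4) converges strongly to $p$ whenever $\|x_1-p\|<R$. In particular, one may start from $x_1=u$.

Condition (C1) compares the effect of curvature with the decrease produced by one step, and (C2) is a weak form of demiclosedness. For firmly nonexpansive operators and linear $A$, every $R$ is admissible and satisfies both conditions, so the theorem of [7] is a special case. We claim no novelty in that case. For curved problems, a linear error bound gives an explicit $R$ and, for suitable weights, a convergence rate (Corollary 11). The main new tool is a family of invariant sets that replaces the balls around $p$ used in convex proofs.

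Theorem 9 complements this result. Under an error bound, it allows any anchor within the reach of $\Omega$, at the price of small weights and a starting point close to a suitable part of $\Omega$. Section 4 gives an infinite-dimensional application and shows that the radius in Theorem 7 is sharp and that (C1) cannot be omitted.

## 2. Preliminaries

Let $S:\mathscr H\to\mathscr H$ have a fixed point, and let $\alpha\ge0$. We call $S$

(a) *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y$;

(b) *directed* if $\langle x-Sx,q-Sx\rangle\le0$ for all $x$ and all $q\in\mathrm{Fix}(S)$;

(c) *$\alpha$-directed* if, whenever $\alpha\operatorname{dist}(x,\mathrm{Fix}(S))<1$ and $q\in\mathrm{Fix}(S)$,
$$\|x-Sx\|\le\|x-q\|,\qquad 2\langle x-Sx,q-Sx\rangle\le\alpha\|x-Sx\|\,\|q-Sx\|^2. \tag{5}$$

The second inequality in (5) is equivalent to
$$(1-\alpha\|x-Sx\|)\|Sx-q\|^2\le\|x-q\|^2-\|x-Sx\|^2. \tag{6}$$
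Thus (a) implies (b), and (b) is the case $\alpha=0$ of (c). The first inequality in (5) shows that $\mathrm{Fix}(S)$ is closed.

A nonempty closed set $C$ is *$\rho$-prox-regular*, or has *reach* at least $\rho$, if every $x$ with $\operatorname{dist}(x,C)<\rho$ has a unique nearest point in $C$ and
$$2\rho\langle x-P_Cx,q-P_Cx\rangle\le\|x-P_Cx\|\,\|q-P_Cx\|^2,\qquad q\in C. \tag{7}$$
See [20, 21] for equivalent definitions. Spheres and compact $C^2$ submanifolds of Euclidean space are examples. The case $\rho=\infty$ means that $C$ is convex. At points with $\operatorname{dist}(x,C)\ge\rho$, we let $P_Cx$ be any point of $C$. Then $\mathrm{Fix}(P_C)=C$, and $P_C$ is $(1/\rho)$-directed.

We say that $I-S$ is *demiclosed at zero* if $v_k\rightharpoonup z$ and $v_k-Sv_k\to0$ imply $Sz=z$. Three standard facts will be used.

**Lemma 1.** *For $x,y\in\mathscr H$ and $\lambda\in\mathbb R$,*
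$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.$$

**Lemma 2** (see [22]). *If $S:\mathscr H\to\mathscr H$ is nonexpansive, in particular if it is firmly nonexpansive, then $I-S$ is demiclosed at zero.*

**Lemma 3** (see [23]). *Let $z_n\ge0$ satisfy $z_{n+1}\le(1-t_n)z_n+t_nv_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $\limsup v_n\le0$. Then $z_n\to0$.*

## 3. Main Theorems

The following assumptions are in force in this section. The operator $S$ is $\alpha$-directed on $\mathscr H_1$, and $T$ is $\beta$-directed on $\mathscr H_2$. The map $A:\mathscr H_1\to\mathscr H_2$ is Fréchet differentiable, with
$$\|A'(x)\|\le L,\qquad\|A'(x)-A'(z)\|\le M\|x-z\|$$
for some $L>0$ and $M\ge0$. The step size satisfies $0<\gamma<2/L^2$. The set $\Omega$ in (2), which is closed, is nonempty.

Fix an anchor $u\in\mathscr H_1$, and put
$$D(x)=\operatorname{dist}(x,\Omega),\qquad d=D(u),\qquad Ux=x-\gamma A'(x)^*(I-T)Ax.$$
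The two residuals of one step and their weighted sum of squares are
$$r(x)=\|(I-T)Ax\|,\quad s(x)=\|(I-S)Ux\|,\quad \sigma(x)=s(x)^2+\gamma(2-\gamma L^2)r(x)^2.$$
For $R\in(0,\infty)$ with $\beta LR<1$, define
$$\mu=M+\frac{\beta L^2}{1-\beta LR},\qquad \eta(x)=\alpha s(x)+\gamma\mu r(x),\qquad K=\Big(\alpha^2+\frac{\gamma\mu^2}{2-\gamma L^2}\Big)^{1/2}. \tag{8}$$
The Cauchy–Schwarz inequality gives $\eta\le K\sqrt\sigma$. We call $R$ *admissible* if $\beta LR<1$ and $KR\le1$. Decreasing $R$ does not increase $K$, so every sufficiently small $R$ is admissible. Finally, let
$$h(t)=2Rt-t^2,\qquad W=\{x:D(x)<R,\ \|x-u\|<3R\}.$$
On $[0,R]$, the function $h$ is strictly increasing and satisfies $h(t)\ge t^2$. The regularity conditions are as follows.

**(C1)** $\eta(x)\,h(D(x))\le\sigma(x)$ for every $x\in W$.

**(C2)** If $v_k\in W$, $v_k\rightharpoonup z$, $\sigma(v_k)\to0$, and $\inf_kD(v_k)>0$, then $z\in\Omega$.

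We begin with one step of the iteration without the anchor.

**Lemma 4.** *Let $R$ be admissible, $D(x)<R$, $b\in[0,1]$, and $w=bx+(1-b)SUx$.*

(a) *There is $\omega\ge1-b$ such that*
$$\|w-q\|^2\le\|x-q\|^2+\omega\big(\eta(x)\|x-q\|^2-\sigma(x)\big),\qquad q\in\Omega. \tag{9}$$

(b) *If also $\eta(x)h(D(x))\le\sigma(x)$, then $v=\omega\eta(x)$ satisfies*
$$\|w-q\|^2\le\|x-q\|^2+v\big(\|x-q\|^2-h(D(x))\big),\qquad q\in\Omega, \tag{10}$$
$$D(x)-D(w)\ge v\,(R-D(x))\ge0. \tag{11}$$

*Proof.* Write $D,r,s,\eta,\sigma$ for the values at $x$, and put $y=Ux$ and $e=Ax-TAx$. Let $q\in\Omega$.

(a) Since $\operatorname{dist}(Ax,\mathrm{Fix}(T))\le LD<LR$, inequalities (5) and (6) apply to $T$ at $Ax$. They give $r\le LR$ and
$$\|TAx-Aq\|^2\le\frac{L^2\|x-q\|^2}{1-\beta LR},\qquad 2\langle e,Ax-Aq\rangle\ge2r^2-\beta r\|TAx-Aq\|^2.$$
Moreover, $\|Ax-Aq-A'(x)(x-q)\|\le\frac M2\|x-q\|^2$. Hence
$$2\langle A'(x)^*e,x-q\rangle\ge2r^2-\mu r\|x-q\|^2.$$
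As $\|A'(x)^*e\|\le Lr$, we obtain
$$\|y-q\|^2\le(1+\gamma\mu r)\|x-q\|^2-\gamma(2-\gamma L^2)r^2. \tag{12}$$

Put $k=K^2-\alpha^2$. Taking the infimum over $q$ in (12) and maximizing the resulting quadratic in $r$ gives $D(y)^2\le D^2(1+kD^2/4)$. Since $KD<1$,
$$\alpha^2D(y)^2<(1-kD^2)(1+kD^2/4)\le1.$$
Thus (5) and (6) apply to $S$ at $y$, and $\alpha s\le\alpha D(y)<1$. Combining (6) with (12), we get
$$\|Sy-q\|^2\le\|x-q\|^2+\frac{\eta\|x-q\|^2-\sigma}{1-\alpha s}.$$
Convexity of the squared norm yields (9) with $\omega=(1-b)/(1-\alpha s)$.

(b) Inequality (10) follows at once from (9). If $D=0$, then $x\in\Omega$, $w=x$, and $v=0$, so (11) holds. Otherwise, taking the infimum in (10) gives $D(w)^2\le D^2-2vD(R-D)$. Hence $D(w)\le D$ and
$$2vD(R-D)\le D^2-D(w)^2\le2D\,(D-D(w)),$$
which proves (11). □

Since $\Omega$ need not be convex or weakly closed, the existence of a nearest solution requires proof. The next lemma is in the spirit of known estimates for the reach of intersections and preimages [20, 24].

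**Lemma 5.** *Let $R$ be admissible, let (C1) hold, and let $d<R$. Then $\Omega$ has exactly one point $p$ nearest to $u$, and*
$$(1-d/R)\|q-p\|^2\le\|u-q\|^2-d^2,\qquad q\in\Omega. \tag{13}$$

*Proof.* Let $q_1,q_2\in\Omega$ and $\lambda\in(0,1)$, and suppose that $x=(1-\lambda)q_1+\lambda q_2$ lies in $W$. Put $V=\lambda(1-\lambda)\|q_1-q_2\|^2$. Apply (9) with $b=0$ to $q_1$ and $q_2$, and average with weights $1-\lambda$ and $\lambda$. Lemma 1 gives
$$\|w-x\|^2+V\le V+\omega(\eta(x)V-\sigma(x)),$$
so $\sigma(x)\le\eta(x)V$. If $\sigma(x)>0$, then $\eta(x)>0$, and (C1) yields $h(D(x))\le V$. If $\sigma(x)=0$, then $x\in\Omega$, and the same inequality is trivial. Since $D$ is $1$-Lipschitz,
$$\|u-x\|^2\ge(d-D(x))^2\ge d^2-\frac dRh(D(x))\ge d^2-\frac dRV.$$
Expanding the left side by Lemma 1, we find
$$(1-d/R)V\le(1-\lambda)\|u-q_1\|^2+\lambda\|u-q_2\|^2-d^2. \tag{14}$$

If $\|q_i-u\|<R$ for $i=1,2$, the midpoint of $q_1$ and $q_2$ belongs to $W$. Thus (14) with $\lambda=1/2$ shows that every minimizing sequence for $\|u-\cdot\|$ on $\Omega$ is Cauchy. Its limit $p$ is a nearest point.

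Now take $q_1=p$ and $q_2=q$. For small $\lambda$ we have $x\in W$. Dividing (14) by $\lambda$ and letting $\lambda\to0$ proves (13), which also gives uniqueness. □

By (10), a step may increase the distance to $p$. By (11), it must then decrease the distance to $\Omega$. The following sets balance the two effects. For $0\le\tau\le R$, define
$$F_\tau(x)=\|x-p\|^2-h(\tau)-(\tau-D(x))_+^2,\qquad E_\tau=\{x:F_\tau(x)\le0\}.$$
The derivative of $F_\tau(x)$ with respect to $\tau$ is $-2R+2\min\{\tau,D(x)\}$. Therefore
$$F_{\tau'}(x)\le F_\tau(x)+2R(\tau-\tau'),\qquad0\le\tau'\le\tau\le R. \tag{15}$$

**Lemma 6.** *Assume the hypotheses of Lemma 5, and let $0<\tau<R$.*

(a) *If $x\in E_\tau$, then $\|x-p\|^2\le2R\tau$ and $x\in W$.*

(b) *If $x\in E_\tau$ and $b\in[0,1]$, then $bx+(1-b)SUx\in E_\tau$.*

(c) *If $d^2\le h(\tau)$, $w\in E_\tau$, and $a\in[0,1]$, then $au+(1-a)w\in E_\tau$.*

*Proof.* (a) We have $\|x-p\|^2\le h(\tau)+\tau^2=2R\tau$, so $\|x-u\|<(1+\sqrt2)R$. Moreover, either $D(x)\le\tau<R$, or $D(x)^2\le\|x-p\|^2\le h(\tau)<R^2$.

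(b) Put $w=bx+(1-b)SUx$ and $D=D(x)$. By (a) and (C1), Lemma 4(b) applies. If $D\ge\tau$, then $\|x-p\|^2\le h(\tau)\le h(D)$, and (10) gives $\|w-p\|^2\le h(\tau)$. If $D<\tau$, then
$$\|x-p\|^2-h(D)\le h(\tau)+(\tau-D)^2-h(D)=2(\tau-D)(R-D).$$
Using (10) and then (11), we obtain
$$\|w-p\|^2\le h(\tau)+(\tau-D)^2+2(\tau-D)(D-D(w))\le h(\tau)+(\tau-D(w))^2.$$
Since $D(w)\le D<\tau$, this says that $w\in E_\tau$.

(c) Put $z=au+(1-a)w$, $N=\|u-w\|$, and $t=(\tau-D(w))_+$. Lemma 1 and the Lipschitz property of $D$ give
$$\|z-p\|^2=(1-a)\|w-p\|^2+ad^2-a(1-a)N^2,\qquad(\tau-D(z))_+\ge(t-aN)_+. \tag{16}$$
Our hypotheses imply $\|z-p\|^2\le h(\tau)+(1-a)(t^2-aN^2)$. It therefore suffices to check that
$$(1-a)(t^2-aN^2)\le(t-aN)_+^2.$$
If $t\le aN$, the left side is nonpositive. If $t>aN$, the right side minus the left side equals $a(t-N)^2$. □

**Theorem 7.** *Let $R$ be admissible, let (C1) and (C2) hold, and let $d<R$, so that $p=P_\Omega u$ exists. Suppose that*
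$$\|x_1-p\|^2<R^2+(R-D(x_1))_+^2, \tag{17}$$
*which holds if $\|x_1-p\|<R$, and in particular if $x_1=u$. Let $a_n\in(0,1]$ and $b_n\in[0,1]$ satisfy*

(i) $\lim_{n\to\infty}a_n=0$ *and* $\sum_{n=1}^\infty a_n=\infty$;

(ii) $\limsup_{n\to\infty}b_n<1$.

*Then the sequence $\{x_n\}$ defined by (4) converges strongly to $p$.*

*Proof.* Put $w_n=b_nx_n+(1-b_n)Sy_n$. Condition (17) says that $F_R(x_1)<0$, and we have $d^2<h(R)$. Hence there is $\bar\tau\in(0,R)$ with $x_1\in E_{\bar\tau}$ and $d^2\le h(\bar\tau)$. By Lemma 6, all $x_n$ and $w_n$ lie in the bounded set $E_{\bar\tau}\subset W$.

Fix $\varepsilon\in(0,\bar\tau)$. We claim that there are $c>0$ and $n_0$ such that
$$n\ge n_0,\quad\tau\in[\varepsilon,\bar\tau],\quad x_n\in E_\tau\quad\Longrightarrow\quad F_\tau(x_{n+1})\le-ca_n. \tag{18}$$
Suppose not. Then there are $n_k\to\infty$ and $\tau_k\in[\varepsilon,\bar\tau]$ with
$$x_{n_k}\in E_{\tau_k},\qquad F_{\tau_k}(x_{n_k+1})>-a_{n_k}/k.$$
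Write
$$\ell_k=\|w_{n_k}-p\|,\quad N_k=\|w_{n_k}-u\|,\quad\delta_k=D(w_{n_k}),\quad t_k=(\tau_k-\delta_k)_+.$$
After passing to a subsequence, $\tau_k,\ell_k,N_k,\delta_k,t_k$ converge to $\tau,\ell,N,\delta,t$, respectively, and $w_{n_k}\rightharpoonup z$.

The relations (16) hold without the hypotheses of Lemma 6(c). Together with the elementary inequality $(t-aN)_+^2\ge t^2-2atN$, they give
$$-\frac{a_{n_k}}k<F_{\tau_k}(w_{n_k})+a_{n_k}\big(d^2-N_k^2-\ell_k^2+2t_kN_k\big)+a_{n_k}^2N_k^2. \tag{19}$$
By Lemma 6(b), $F_{\tau_k}(w_{n_k})\le0$. Thus (19) forces $F_{\tau_k}(w_{n_k})\to0$, that is, $\ell^2=h(\tau)+t^2$. Dropping this nonpositive term from (19), dividing by $a_{n_k}$, and passing to the limit gives
$$0\le d^2-N^2-\ell^2+2tN=d^2-h(\tau)-(N-t)^2. \tag{20}$$
We contradict (20) in each of two cases.

*Case I: $\delta\le\tau$.* By (20), $d^2\ge h(\tau)\ge\tau^2$. Since $N\ge d-\delta$ and $t=\tau-\delta$, we have $N-t\ge d-\tau\ge0$. The right side of (20) is therefore at most
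$$d^2-h(\tau)-(d-\tau)^2=-2\tau(R-d)<0.$$

*Case II: $\delta>\tau$.* Here $t=0$ and $\ell^2=h(\tau)$. For large $k$, (11) gives $D(x_{n_k})\ge\delta_k>\tau_k$, so $\|x_{n_k}-p\|^2\le h(\tau_k)$. By (9) and (C1),
$$\ell_k^2\le h(\tau_k)-(1-b_{n_k})\Big(1-\frac{h(\tau_k)}{h(\delta_k)}\Big)\sigma(x_{n_k}).$$
Since $h(\tau)<h(\delta)$, condition (ii) implies $\sigma(x_{n_k})\to0$. Consequently
$$\|w_{n_k}-x_{n_k}\|\le s(x_{n_k})+\gamma Lr(x_{n_k})\to0,$$
and $x_{n_k}\rightharpoonup z$. Also $D(x_{n_k})>\varepsilon$ for large $k$, so (C2) gives $z\in\Omega$. From $\|u-z\|\ge d$ and weak lower semicontinuity of the norm,
$$2\langle u-p,z-p\rangle\le\|z-p\|^2\le\ell^2.$$
It follows that
$$d^2-N^2-\ell^2=2\langle u-p,z-p\rangle-2\ell^2\le-h(\tau)<0,$$
again contradicting (20). This proves (18).

Define $\xi_{n_0}=\bar\tau$ and $\xi_{n+1}=\max\{\varepsilon,\xi_n-ca_n/(2R)\}$. By (15), (18), and induction, $x_n\in E_{\xi_n}$ for $n\ge n_0$. Since $\sum a_n=\infty$, eventually $\xi_n=\varepsilon$. Lemma 6(a) now gives $\limsup\|x_n-p\|^2\le2R\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$. □

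We next consider the linear error bound
$$D(x)^2\le\kappa^2\sigma(x),\qquad\text{where }\kappa\ge1. \tag{21}$$
For $q\in\Omega$ and $D(x)<R$, put
$$\psi_q(x)=\frac{\|x-q\|^2}{1-D(x)/R}.$$

**Lemma 8.** *Let $\kappa\ge1$, $\beta LR<1$, and $2\kappa KR\le1$. Let $q\in\Omega$.*

(a) *Suppose that $D(x)<R$ and that (21) holds at $x$. Then $\eta(x)h(D(x))\le\sigma(x)$. Moreover, for $b\in[0,1]$, the point $w=bx+(1-b)SUx$ satisfies*
$$D(w)^2\le\Big(1-\frac{1-b}{2\kappa^2}\Big)D(x)^2,\qquad\psi_q(w)\le\psi_q(x).$$

(b) *Let $w\in\mathscr H_1$, $a\in[0,1]$, $z=au+(1-a)w$, and $N=\|u-w\|$. If $D(w)+aN\le R/2$, then*
$$\psi_q(z)\le\psi_q(w)+a\Big[\|u-q\|^2-N^2+\Big(\frac NR-1\Big)\|w-q\|^2\Big]+c_0a(a+D(w)), \tag{22}$$
*where $c_0$ depends only on $R$ and on upper bounds for $N$ and $\|w-q\|$.*

*Proof.* (a) The radius $R$ is admissible, and at $x$ we have $\eta D\le K\kappa\sigma\le\sigma/(2R)$. Hence $\eta h(D)\le\sigma$ and $\eta D^2\le\sigma/2$. Taking the infimum in (9) gives $D(w)^2\le D^2-(1-b)\sigma/2$, and (21) yields the first estimate. For the second, (10) and (11) give
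$$\|w-q\|^2\le(1+v)\|x-q\|^2,\qquad R-D(w)\ge(1+v)(R-D(x)).$$

(b) By Lemma 1,
$$\|z-q\|^2=\|w-q\|^2+a\big(\|u-q\|^2-N^2-\|w-q\|^2\big)+a^2N^2.$$
Since $D(z)\le D(w)+aN\le R/2$,
$$\frac1{1-D(z)/R}\le\frac1{1-D(w)/R}+\frac{aN}R+O\big(a(a+D(w))\big).$$
Multiplying these relations gives (22). □

The radius in Theorem 7 depends on the operators and may be much smaller than the reach of $\Omega$. The next theorem covers the whole reach. Its proof adapts the use of the Moreau envelope as a Lyapunov function from Davis and Drusvyatskiy [25].

**Theorem 9.** *Let $\Omega$ be $\rho$-prox-regular, where $d<\rho<\infty$. Suppose that, for some $R>0$, the bound (21) holds whenever $D(x)<R$ and $\|x-u\|<\rho$. Fix $b\in[0,1)$ and $\bar x\in\Omega$ with $\|\bar x-u\|<\rho$. Then there is $\varepsilon>0$ with the following property. If $\|x_1-\bar x\|\le\varepsilon$, $b_n\in[0,b]$, and the weights $a_n\in(0,\varepsilon]$ satisfy* (i)*, then (4) converges strongly to $p=P_\Omega u$.*

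*Proof.* Decreasing $R$, we may assume that $\beta LR<1$ and $2\kappa KR\le1$. Choose $\|\bar x-u\|<N_0<N_1<\rho$. Then choose $\Lambda\ge\rho/R$ so large that
$$m:=\frac{\Lambda N_0^2}{1+\Lambda}>\|\bar x-u\|^2\ge d^2.$$
For $D(x)<R$, define
$$\varphi(x)=\inf_{q\in\Omega}\big\{\|u-q\|^2+\Lambda\psi_q(x)\big\}.$$
We have $\varphi(x)\ge d^2$ and $\varphi(x)\ge\frac\Lambda{1+\Lambda}\|x-u\|^2$. In particular, $\varphi(x)\le m$ implies $\|x-u\|\le N_0$.

Put $\delta_0=\min\{R/4,N_1-N_0\}$, and suppose for the moment that
$$\varphi(x_n)\le m,\qquad D(x_n)\le\delta_0,\qquad\rho a_n\le\delta_0. \tag{23}$$
All constants below are independent of $n$, $x_1$, and the parameter sequences. Let $w=b_nx_n+(1-b_n)Sy_n$ and $N=\|u-w\|$. Lemma 8(a) gives $\varphi(w)\le\varphi(x_n)$, so $N\le N_0$. It also gives $D(w)\le\theta D(x_n)$ and
$$D(x_{n+1})\le\theta D(x_n)+\rho a_n,\qquad\theta=\Big(1-\frac{1-b}{2\kappa^2}\Big)^{1/2}<1. \tag{24}$$
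The bracket in (22) is at most $\|u-q\|^2+\Lambda\psi_q(w)-N^2$. Applying (22) along a minimizing sequence for $\varphi(w)$, with values at most $m+1$, we obtain
$$\varphi(x_{n+1})\le\varphi(w)-\Lambda a_n\big(N^2-\varphi(w)\big)+O\big(a_n(a_n+D(w))\big). \tag{25}$$

We now estimate $N^2-\varphi(w)$. Let $z=P_\Omega w$ and $\ell=\|z-p\|$, so that $\|z-u\|\le N_1$ and $\ell<2\rho$. Put
$$\lambda=\frac{1-N_1/\rho}{2+4\Lambda},\qquad z_\lambda=(1-\lambda)z+\lambda p,\qquad\delta=D(z_\lambda).$$
Since $\delta\le\lambda\ell<\rho$, the point $q=P_\Omega z_\lambda$ exists, and $\|z-q\|\le2\lambda\ell$. Apply (7) at $z_\lambda$ with the test points $z$ and $p$, and average with weights $1-\lambda$ and $\lambda$. This gives
$$2\rho\delta^2\le\delta\big(\delta^2+\lambda(1-\lambda)\ell^2\big),$$
so $2\rho\delta\le\lambda\ell^2$. Therefore
$$\begin{aligned}
\|u-q\|^2+\Lambda\|z-q\|^2&\le\|u-z_\lambda\|^2+2N_1\delta+\delta^2+4\Lambda\lambda^2\ell^2\\
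&\le(1-\lambda)\|u-z\|^2+\lambda d^2-\lambda\ell^2\Big(1-\frac{N_1}\rho-(2+4\Lambda)\lambda\Big)\\
&=(1-\lambda)\|u-z\|^2+\lambda d^2.
\end{aligned}$$
Since $\|w-z\|=D(w)$, it follows that $\varphi(w)-d^2\le(1-\lambda)(N^2-d^2)+O(D(w))$. Hence
$$N^2-\varphi(w)\ge\lambda(\varphi(w)-d^2)-O(D(w)).$$
With $c=\lambda\Lambda\in(0,1)$, inequality (25) now gives, for some constant $c_1$,
$$\varphi(x_{n+1})-d^2\le(1-ca_n)(\varphi(x_n)-d^2)+c_1a_n(a_n+D(x_n)). \tag{26}$$

Put $c_2=\max\{1,\rho/(1-\theta)\}$, and choose $\varepsilon\in(0,1]$ so small that
$$c_2\varepsilon\le\delta_0,\qquad\|\bar x-u\|^2+2\Lambda\varepsilon^2\le m,\qquad c_1(1+c_2)\varepsilon\le c(m-d^2).$$
Then $D(x_1)\le c_2\varepsilon$ and $\varphi(x_1)\le m$. By (24) and (26), these two inequalities propagate to every $x_n$, so (23) always holds. Now (24) gives $D(x_n)\to0$, and Lemma 3 applied to (26) gives $\varphi(x_n)\to d^2$.

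There are thus $q_n\in\Omega$ with $x_n-q_n\to0$ and $\|u-q_n\|\to d$. By (7),
$$(1-d/\rho)\|q_n-p\|^2\le\|u-q_n\|^2-d^2\to0.$$
Hence $x_n\to p$. □

In Euclidean space, this range of distances is the largest possible for each individual problem: if $\rho$ exceeds the reach of $\Omega$, some anchor with $D(u)<\rho$ has more than one nearest solution [20].

The first corollary contains [7, Theorem 7]. It is of the known type discussed in the introduction.

**Corollary 10.** *Let $A$ be bounded and linear. Let $S$ and $T$ be directed, with $I-S$ and $I-T$ demiclosed at zero; for example, let them be firmly nonexpansive. Let $\gamma>0$ and $\gamma\|A\|^2<2$. Under* (i) *and* (ii)*, iteration (3) converges strongly to $P_\Omega u$ for all $u,x_1\in\mathscr H_1$.*

*Proof.* Here $\alpha=\beta=M=0$, so $K=0$ and $\eta\equiv0$. Every $R$ is admissible and satisfies (C1). If $v_k\rightharpoonup z$ and $\sigma(v_k)\to0$, then $Av_k\rightharpoonup Az$ and $Uv_k\rightharpoonup z$. Demiclosedness gives $z\in\Omega$, which proves (C2). Apply Theorem 7 with $R$ large. The firmly nonexpansive case is covered by Lemma 2. □

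**Corollary 11.** *Let $\beta LR<1$, $2\kappa KR\le1$, and $d<R$, and suppose that (21) holds on $W$. Under (17),* (i)*, and* (ii)*, iteration (4) converges strongly to $p=P_\Omega u$. If also*
$$\limsup_{n\to\infty}\Big(\frac1{a_{n+1}}-\frac1{a_n}\Big)<2\Big(1-\frac dR\Big), \tag{27}$$
*then $D(x_n)=O(a_n)$ and $\|x_n-p\|=O(\sqrt{a_n})$.*

*Proof.* Lemma 8(a) gives (C1), and (21) makes (C2) vacuous. Theorem 7 gives $x_n\to p$, and its proof shows that $x_n$ and $w_n=b_nx_n+(1-b_n)Sy_n$ lie in $W$. Lemma 8(a) then gives $w_n\to p$.

Choose $0<c'<c<2(1-d/R)$ with $c'$ larger than the left side of (27). For large $n$, we have $a_n/a_{n+1}\le1+c'a_n$. By Lemma 8(a) and (ii), we also have $D(x_{n+1})\le\theta D(x_n)+3Ra_n$ for some $\theta<1$. Hence $D(x_n)/a_n$ is bounded.

Applying (13) to a point of $\Omega$ within $2D(w_n)$ of $w_n$ gives
$$\|u-w_n\|^2-d^2\ge(1-d/R)\|w_n-p\|^2-O(a_n).$$
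Since $\|u-w_n\|\to d$, Lemma 8 with $q=p$ yields, for large $n$,
$$\psi_p(x_{n+1})\le(1-ca_n)\psi_p(x_n)+O(a_n^2).$$
Thus $z_n=\psi_p(x_n)/a_n$ satisfies $z_{n+1}\le(1-(c-c')a_n)z_n+O(a_n)$ and is bounded. □

Condition (27) holds for $a_n=n^{-\vartheta}$ with $0<\vartheta<1$. It holds for $a_n=1/(n+1)$ when $d<R/2$.

**Corollary 12.** *Let $C$ be $(1/\alpha)$-prox-regular, let $Q$ be $(1/\beta)$-prox-regular, and take $S=P_C$ and $T=P_Q$. Assume* (i) *and* (ii)*. For $\kappa_1\ge1$ and $\kappa_2\ge0$, consider the bound*
$$D(x)\le\kappa_1\operatorname{dist}(x,C)+\kappa_2\operatorname{dist}(Ax,Q), \tag{28}$$
*and put*
$$\kappa=\Big(\kappa_1^2+\frac{(\kappa_2+\gamma L\kappa_1)^2}{\gamma(2-\gamma L^2)}\Big)^{1/2}.$$

(a) *If $\beta LR<1$, $2\kappa KR\le1$, $d<R$, and (28) holds on $W$, then the conclusions of Corollary 11 hold for every $x_1$ satisfying (17).*

(b) *If (28) holds near a point $\bar x\in\Omega$, then $\bar x$ has a neighborhood, independent of $\{a_n\}$ and $\{b_n\}$, such that (4) converges strongly to $P_\Omega u$ for all $u$ and $x_1$ in that neighborhood.*

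*Proof.* We have $\operatorname{dist}(Ax,Q)\le r(x)$ and
$$\operatorname{dist}(x,C)\le\|x-P_CUx\|\le s(x)+\gamma Lr(x).$$
By the Cauchy–Schwarz inequality, (28) implies (21). This proves (a).

For (b), choose $R$ so small that $\beta LR<1$, $2\kappa KR\le1$, and (28) holds whenever $\|x-\bar x\|<4R$. If $u$ and $x_1$ are at distance less than $R/3$ from $\bar x$, then (28) holds on $W$ and $d<R/3$. Moreover, $\|x_1-p\|\le\|x_1-u\|+d<R$, so (a) applies. □

In Euclidean spaces, (28) holds near $\bar x$ under the usual constraint qualification: the only normal vector $\zeta$ to $Q$ at $A\bar x$ for which $-A'(\bar x)^*\zeta$ is normal to $C$ at $\bar x$ is $\zeta=0$. See [26, Chapter 9].

## 4. Examples

The first example computes a radius for a nonconvex SFP. The other two test the hypotheses of Theorem 7.

*Example 13.* Let $C$ be the unit sphere of $\mathscr H_1$. For $x\ne0$, $e=x/\|x\|$, and $q\in C$,
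$$2\langle x-e,q-e\rangle=(1-\|x\|)\|q-e\|^2,$$
so $C$ is $1$-prox-regular. Let $A$ be linear, with $L=\|A\|>0$ and $\|A^*z\|\ge\nu\|z\|$ for some $\nu>0$ and all $z$. Let $Q$ be a closed convex cone with $A^{-1}(Q)\ne\{0\}$.

The map $A$ has a right inverse of norm at most $1/\nu$. Hence every $x$ lies within $\operatorname{dist}(Ax,Q)/\nu$ of some $x'$ in the cone $A^{-1}(Q)$. Since $D(x')=|\,\|x'\|-1|$, bound (28) holds everywhere with $\kappa_1=1$ and $\kappa_2=2/\nu$.

Take $\gamma=1/L^2$. Here $K=1$, so under (i) and (ii), iteration (3) started at $u$ converges strongly to $P_\Omega u$ whenever
$$\operatorname{dist}(u,\Omega)<\frac1{2\sqrt{1+(1+2L/\nu)^2}}.$$
If $\ker A$ is infinite-dimensional, $\Omega$ is neither convex nor weakly closed.

*Example 14* (the radius is sharp). Let $\mathscr H_1=\mathscr H_2=\mathbb R$, $S=I$, $T\equiv0$, and
$$Ax=\int_1^x\max\{-2,\min\{t,2\}\}\,dt.$$
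Then $Ax=(x^2-1)/2$ on $[-2,2]$ and $\Omega=\{-1,1\}$. We may take $\alpha=\beta=0$, $L=2$, and $M=1$.

For $0<\gamma\le1/4$, the radius $R=1-2\gamma$ is admissible, and
$$\eta(x)=\gamma|Ax|,\qquad\sigma(x)=2\gamma R|Ax|^2.$$
If $D(x)<R$, then $2R|Ax|\ge R(2D(x)-D(x)^2)\ge h(D(x))$. Thus (C1) holds for every anchor. Condition (C2) holds by continuity.

First take $u=0$, so that $d=1$. There are two nearest solutions, and the iteration started at $u$ stays at $0\notin\Omega$ for every choice of weights.

Next take $u=p=1$, $b_n=1/2$, and $x_1=-\varepsilon$ with $0<\varepsilon<1$. On $[-1,1]$, the step without the anchor is the increasing map $x\mapsto x+\gamma x(1-x^2)/4$. If $a_n\le\gamma\varepsilon(1-\varepsilon^2)/8$ for all $n$, the iterates remain in $[-1,-\varepsilon]$. They do not converge to $p$, although $|x_1-p|=1+\varepsilon$.

Letting $\gamma$ and $\varepsilon$ tend to zero shows that, in either of the conditions $d<R$ and $\|x_1-p\|<R$, the radius cannot be replaced by $cR$ for any constant $c>1$.

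*Example 15* (condition (C1) cannot be omitted). Keep $S=I$ and $T\equiv0$ on $\mathbb R$, and let $Ax=\varepsilon^2\sin(x/\varepsilon)$ with $0<\varepsilon<1/2$. We may take $L=M=\gamma=1$. The radius $R=1$ is admissible, and (C2) holds. For $u=x_1=\pi\varepsilon/2$, we have $A'(u)=0$, so $x_n=u\notin\Omega$ for all $n$. Yet $d=\pi\varepsilon/2$ can be arbitrarily small. Thus the constants $\alpha,\beta,L,M,\gamma$ alone do not determine any positive radius of convergence.
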